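# Node Retrieval with a Shared Inductive Embedding: Dimension Limits and Pathological Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection followed by cosine similarity is a simple way to rank the nodes of a graph. We ask whether a learned embedding can do the same job in fewer dimensions. In our model, a relevant node shares about a fraction ρ of the query's random neighbors and must be found among n independent nodes. We allow any encoder that computes one real vector from a node's neighbor list and is fixed before the lists are drawn. Nodes are ranked by dot product, cosine or distance. For fixed ρ and n → ∞, we prove that a vanishing miss probability requires (2 − o(1)) ρ⁻² ln n dimensions, where o(1) → 0 as ρ → 0. On sparse graphs with uniformly drawn neighbors, random projection attains this bound, including the constant. For every ρ it is within half a bit per dimension of the best encoder. Two examples mark the limits of the result: it fails if queries and candidates have separate encoders, and it fails if the required recall is below 1 − 1/e.

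## 1 Introduction

*Random projections* (RP) turn the rows of a graph matrix into short node embeddings without any training [2]. Tadić, Becker and Neville [1] studied the rankings these embeddings induce. They showed that the dot product is unreliable when degrees are unbalanced, and they recommended normalizing the projected rows, a method they call *RP Cosine Similarity*. Their guarantee uses on the order of ρ⁻² ln n dimensions to resolve a similarity gap ρ among n nodes.

*In practice*, the alternative to this method is a trained encoder, and sparse graphs seem to leave much room for one. A nonlinear map can hash neighbors, store many digits in one coordinate, or place nodes on a spherical code. It need not approximate any similarity, since only the top of the ranking matters.

*The question considered here* is whether this freedom reduces the dimension.

*Our contributions* are the following.

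1. We define the *retrieval capacity* C(ρ), the largest value of (ln n)/q at which a shared inductive encoder of dimension q finds the relevant node with probability tending to one. We show that C(ρ) ~ ρ²/2 as ρ → 0, which is the rate of RP Cosine Similarity. No assumption is made on linearity, continuity, precision or margin.

2. For every ρ, we show that C(ρ) exceeds the RP rate by at most ½ ln(1+ρ). Hence RP is also optimal to first order as ρ → 1.

3. We give two *pathological cases*. With separate query and candidate encoders, a dimension independent of n suffices. With recall below 1 − 1/e, subsampling the neighbors beats the constant 2.

*Related work.* Upper bounds for retrieval by RP appear in [1, 3, 4]. The optimal dimension for approximating distances is known up to constant factors [5–8], and the sharp constant is known for oblivious linear maps [9]. These lower bounds concern numerical distortion, which a ranking encoder is free to incur. Bounds for retrieval with freely chosen vectors depend on the relevance pattern or on a prescribed margin [10, 11], and [12, 13] study the preservation of given neighbor graphs. We know of no earlier sharp constant for retrieval by arbitrary inductive encoders.

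The closest earlier argument is the noise-stability bound for locality-sensitive hashing [14]. We combine that idea with bounds on spherical codes [15, 16] to obtain the second contribution. For small ρ this route loses a factor of order ln(1/ρ), the same loss as in Alon's bound for nearly orthogonal vectors [5]. Removing it is the main work of the paper. The proof uses Gaussian observations as in stochastic localization [20], and overlap concentration as in Bayesian inference [21]. Its unequal weights resemble the power allocation of superposition codes [22].

## 2 Node Retrieval in Graphs

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| Ω, μ | possible neighbors and their law | q | embedding dimension |
| d | length of a neighbor list | g, β | embedding and node bias |
| ν | law $\mu^{\otimes d}$ of a list | ρ | overlap parameter |
| n, K | number of distractors, cutoff | Γ(a) | spherical code rate |

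*Table 1: Notation. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|F\|_2=(\mathbb E|F|^2)^{1/2}$.*

Let Ω be the finite node set of an existing graph, and let μ be any probability measure on it. New nodes attach to the graph through lists in $\Omega^d$. The multiplicities in a list form that node's row of the adjacency matrix A.

- The *query* has list $X\sim\nu$.
- The *relevant node* has list Y. Independently for each i, we set $Y_i=X_i$ with probability $\rho\in(0,1)$, and otherwise draw $Y_i$ afresh from μ.
- The *distractors* have independent lists $Z_1,\dots,Z_n\sim\nu$.

An *encoder* is an arbitrary pair of maps $g:\Omega^d\to\mathbb R^q$ and $\beta:\Omega^d\to\mathbb R$. It scores a candidate y for a query x by

$$\mathrm{rel}(x,y)=\langle g(x),g(y)\rangle+\beta(y).$$

This covers the dot product (β = 0), cosine similarity (|g| = 1, β = 0) and Euclidean distance (β = −|g|²/2). The encoder is *shared*, because the same g serves queries and candidates. It is *inductive*: it may depend on the existing graph and on μ, d, ρ, n, K, but it is fixed before the lists are drawn.

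A *miss* occurs if at least K distractors score at least rel(X,Y). A rate κ is *achieved* by a sequence of instances and encoders if q → ∞, $n\ge Ke^{\kappa q}$, and the miss probability tends to zero. Only ρ stays fixed along the sequence. The *retrieval capacity* C(ρ) is the supremum of the achieved rates.

**Theorem 2.1.** The following statements hold.

(a) *All overlaps.* For every ρ ∈ (0,1),
$$\tfrac12\ln\frac1{1-\rho^2}\ \le\ C(\rho)\ \le\ \tfrac12\ln\frac1{1-\rho}.$$

(b) *Small overlaps.* There are absolute constants $c,\rho_0>0$ such that, for $\rho\le\rho_0$,
$$C(\rho)\le\frac{\rho^2}{2}\Big(1+\frac{c}{\ln(1/\rho)}\Big).$$

Below, o(·) and "with high probability" refer to q → ∞ unless stated otherwise.

### 2.1 RP Cosine Similarity

We say that a sequence of instances is in the *sparse regime* if μ is uniform, |Ω| ≥ n, d → ∞ and d⁴ ≤ |Ω|.

**Proposition 2.2.** In the sparse regime, suppose $n\le Ke^{\kappa q}$ with $\kappa<\frac12\ln\frac1{1-\rho^2}$. Then the miss probability of RP Cosine Similarity, applied to the rows of A, tends to zero.

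*Proof.* With high probability, the entries of X and the fresh entries of Y are all distinct. The true cosine of the relevant pair therefore tends to ρ in probability. A given distractor has three entries in X with probability at most $(d^2/|\Omega|)^3\le|\Omega|^{-3/2}$. So with high probability no distractor does, and all distractors have true cosine at most 2/d.

By the rotation argument of [1], a true cosine b is projected to a cosine $\hat b$ with
$$\frac{\hat b}{\sqrt{1-\hat b^2}}=\frac{b}{\sqrt{1-b^2}}\frac{|N|}{|M_{2\dots q}|}+\frac{M_1}{|M_{2\dots q}|},$$
where M and N are independent standard normal vectors in $\mathbb R^q$. For the relevant pair, $\hat b\to\rho$ in probability.

Choose 0 < a′ < a < ρ with $\kappa<\frac12\ln\frac1{1-a'^2}$. For a distractor, $\hat b\ge a$ forces one of two events. Either the last term exceeds $a'/\sqrt{1-a'^2}$, or $|N|/|M_{2\dots q}|$ exceeds a constant times d. By the tail bounds in [1], these have probability at most $(1-a'^2)^{(q-1)/2}$ and $e^{-\omega(q)}$, respectively. The expected number of such distractors is o(K), and Markov's inequality finishes the proof. ∎

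### 2.2 Arbitrary Encoders

Let M(q,a) be the largest number of unit vectors in $\mathbb R^q$ with pairwise inner products at most a, and put $\Gamma(a)=\limsup_q q^{-1}\ln M(q,a)$. The bounds of Rankin [15] and of Kabatiansky and Levenshtein [16] give

$$\Gamma(a)\le\tfrac12\ln\frac1{1-a}\quad(0<a<1),\qquad \Gamma(a)=O\big(a^2\ln(1/a)\big)\quad(a\to0).\tag{1}$$

The upper bounds rest on three statements proved in the Appendix. The first turns retrieval into a comparison of mean inner products.

**Lemma 2.3.** Suppose a sequence achieves a rate larger than κ > 0. Then there are numbers Θ, sets $\mathcal E\subset\Omega^d\times\Omega^d$, and uniformly bounded centered maps $G:\Omega^d\to\mathbb R^q$ such that
$$v:=\mathbb E|G|^2\ge\tfrac12-o(1),\qquad \mathbb P((X,Y)\in\mathcal E)\to1,\qquad(\nu\otimes\nu)(\mathcal E)\le e^{-\kappa q},$$
and the following hold.

(a) Let (X,X′) be any pair with both marginals ν. If it lies in $\mathcal E$ with probability tending to one, then $\mathbb E\langle G(X),G(X')\rangle\ge\Theta-o(1)$. If that probability tends to zero, then $\mathbb E\langle G(X),G(X')\rangle\le\Theta+o(1)$.

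(b) If a ∈ (0,1) satisfies Γ(a) < κ, and Π is an orthogonal projection of rank o(q), then
$$\Theta\ge\mathbb E|\Pi G|^2+a\,\mathbb E|\Pi^\perp G|^2-o(1).$$

The second shows that a reliable encoder cannot rely on a few influential neighbors. For a centered function H of independent coordinates $\xi_i$, write $H_1=\sum_i\mathbb E[H\mid\xi_i]$ for its *first-order part*.

**Lemma 2.4.** In the setting of Lemma 2.3, X can be written as a function of two independent finite-valued vectors U and ξ, where ξ has independent coordinates. This can be done so that $H=\mathbb E[G\mid\xi]$ satisfies
$$\max_i\big\|\mathbb E[H\mid\xi_i]\big\|_\infty\to0,\qquad \Theta\le\rho\,\mathbb E|H_1|^2+\rho^2v+o(1).$$

The third is the main step. It constructs a pair whose embeddings are correlated, but whose law is not too far from that of an independent pair.

**Proposition 2.5.** Fix a > 0 smaller than an absolute constant, and put ε = 6/ln(1/a). For each q, let ξ ~ π have finitely many independent finite-valued coordinates. Let $H(\xi)\in\mathbb R^q$ be centered, with $\mathbb E|H|^2\le v=O(1)$, and put $D=\mathbb E|H_1|^2$. Assume that
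$$\liminf D>0,\qquad\max_i\|\mathbb E[H\mid\xi_i]\|_\infty\to0,\qquad\|\mathrm{Cov}\,H_1\|_{\rm op}\to0.$$
Then there is a pair (ξ,ξ′) with both marginals π, conditionally i.i.d. given a random vector z, with these properties.

(a) The log-density ι of the pair with respect to π ⊗ π satisfies $\iota(\xi,\xi')\le(1+15\varepsilon)a^2q/2$ with high probability.

(b) $\|\mathbb E[H\mid z]\|_2\ge\sqrt{aD}-a^{4/5}\sqrt v-o(1)$.

*Proof of Theorem 2.1.* The lower bound follows from Proposition 2.2. For the upper bounds, take 0 < κ < C(ρ) and apply Lemma 2.3. The pair (X,Y) has $\mathbb E\langle G(X),G(Y)\rangle\le\rho v$, by fact (F1) of the Appendix. Hence
$$\Theta\le\rho v+o(1).\tag{2}$$

(a) Lemma 2.3(b) with Π = 0 shows that Γ(a) < κ implies a ≤ ρ. So κ ≤ Γ(a) for every a ∈ (ρ,1), and (1) gives the claim.

(b) We may assume κ ≥ ρ²/2. For small ρ, (1) gives $\Gamma(2\rho^{3/2})<\kappa$, and therefore
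$$\Theta\ge2\rho^{3/2}v-o(1).\tag{3}$$

Take H from Lemma 2.4. Let Π project onto the eigenvectors of Cov H₁ with eigenvalue above $q^{-1/2}$. Its rank is $O(\sqrt q)$, so Lemma 2.3(b) and (2) give $\mathbb E|\Pi H_1|^2\le\mathbb E|\Pi G|^2\le\rho v+o(1)$.

Put $D=\mathbb E|\Pi^\perp H_1|^2$. Lemma 2.4 now gives Θ ≤ ρD + 2ρ²v + o(1). Together with (3), this shows $D\ge\sqrt\rho\,v$ for large q. Consequently
$$\Theta\le\rho D(1+2\sqrt\rho)+o(1).\tag{4}$$

Apply Proposition 2.5 to $\Pi^\perp H$ with a = ρ(1 + 1/ln(1/ρ)). Complete ξ and ξ′ to lists X and X′, using independent copies of U. Since $v\le D/\sqrt\rho$,
$$\mathbb E\langle G(X),G(X')\rangle=\|\mathbb E[H\mid z]\|_2^2\ge aD\,(1-2\rho^{1/20})^2-o(1).$$
For small ρ, this exceeds the bound (4) by a positive constant. By Lemma 2.3(a), the probability that $(X,X')\in\mathcal E$ does not tend to zero.

On the other hand, with λ = (1+15ε)a²/2,
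$$\mathbb P((X,X')\in\mathcal E)\le\mathbb P(\iota>\lambda q)+e^{\lambda q}e^{-\kappa q}.$$
The first term tends to zero, so κ ≤ λ. This proves (b). ∎

## 3 Application to Ranking

Give the relevant node gain one and the distractors gain zero, and resolve ties against the relevant node. Then NDCG@K is zero on a miss.

**Corollary 3.1.** For every δ ∈ (0,1) and every sufficiently small ρ, there are η > 0 and n₀ with the following property. If n/K ≥ n₀ and
$$q\le(2-\delta)\,\rho^{-2}\ln(n/K),$$
then every encoder, deterministic or random, has expected NDCG@K at most 1 − η. The constants do not depend on Ω, μ or d.

*Proof.* Otherwise there is a sequence with n/K → ∞ and miss probability tending to zero. Fixing the randomness makes its encoders deterministic. Pad them with zeros to dimension $\lfloor(2-\delta)\rho^{-2}\ln(n/K)\rfloor$. They achieve the rate ρ²/(2−δ), contradicting Theorem 2.1(b). ∎

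The next two examples show that sharing the encoder and requiring high recall are both necessary. In both, Ω = {1,…,|Ω|}.

### 3.1 Separate Encoders for Queries and Candidates

This example combines min-wise sampling [23] with the polynomial embedding of [24].

**Proposition 3.2.** For all ρ, δ ∈ (0,1) there is Q = Q(ρ,δ) with the following property. In the sparse regime, some score ⟨f(x), g(y)⟩ of dimension Q has miss probability at most δ + o(1) as d → ∞, with K = 1.

*Proof.* Let $s_1,\dots,s_k$ and $t_1,\dots,t_k$ be the k smallest entries of x and of y, in order. Use the score
$$-\prod_{I,J}\ \sum_{l=1}^3(s_{I_l}-t_{J_l})^2,$$
where I and J run over the increasing triples in {1,…,k}. Expanding into monomials writes this as a dot product whose dimension depends only on k.

As in Proposition 2.2, with probability 1 − o(1) no distractor has three entries in X. Then every distractor has a negative score.

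Now count the entries below k|Ω|/(2d). The counts for X and for Y are binomial with mean k/2 + o(1). The count of copied entries is binomial with mean ρk/2 + o(1). For k large in terms of ρ and δ, the first two counts are at most k and the third is at least 3, with probability at least 1 − δ. The relevant node then scores zero. ∎

In particular, Theorem 2.1 cannot follow from the rank of the score matrix alone.

### 3.2 Moderate Recall

**Proposition 3.3.** Fix 0 < λ < λ′ < 1 and δ > 0, and let ρ be small enough. In the sparse regime, suppose also that nd²/|Ω| → 0 and $\ln n\le q\rho^2/(2\lambda'^2)$. Then a shared cosine encoder ranks the relevant node first with probability at least $1-e^{-\lambda}-\delta-o(1)$.

*Proof.* Discard all entries above λ|Ω|/(ρd) and apply RP Cosine Similarity. The empty list receives an independent random direction.

Fix λ″ ∈ (λ,λ′). The remaining lengths of X and Y are asymptotically Poisson with mean λ/ρ. For small ρ, both are at most λ″/ρ with probability at least 1 − δ. The number of common remaining entries is asymptotically Poisson with mean λ. If it is positive and both lengths are at most λ″/ρ, the cosine of the shortened rows is at least ρ/λ″.

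With high probability all distractors are disjoint from X. The estimate in Proposition 2.2, with ρ/λ″ in place of ρ, completes the proof. ∎

## 4 Conclusion

In this model, training a shared inductive embedding gives no first-order saving over RP Cosine Similarity on sparse graphs, when retrieval must be reliable and the overlap is close to zero or to one. Savings become possible with separate encoders or with moderate recall.

The results are asymptotic, and the error term in Theorem 2.1(b) decays slowly. We have not determined C(ρ) exactly at any fixed ρ. We conjecture that it equals the RP rate $\frac12\ln\frac1{1-\rho^2}$.

---

# Appendix

Part A lists the standard facts we use and proves Lemmas 2.3 and 2.4. Part B proves Proposition 2.5 and does not refer to graphs.

## A From Retrieval to Inner Products

### A.I Standard Facts

**(F1) Hoeffding decomposition.** A function of independent coordinates is an orthogonal sum $F=\sum_JF_J$. Here $F_J$ depends on the coordinates in J and has mean zero in each of them. If every coordinate is kept with probability ρ and otherwise resampled, the mean inner product of the two values of F is $\sum_J\rho^{|J|}\|F_J\|_2^2$.

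**(F2) Motzkin–Straus [18].** If u and u′ are i.i.d. finite-valued unit vectors in $\mathbb R^q$ and a < 1, then $\mathbb P(\langle u,u'\rangle>a)\ge1/M(q,a)$.

**(F3) Reverse hypercontractivity [17].** For the pair (X,Y) of Section 2,
$$\mathbb P(X\in B,\,Y\in B')\ge\min(\nu(B),\nu(B'))^{c(\rho)},$$
where c(ρ) depends only on ρ.

**(F4) Efron–Stein and Poincaré [25].** Let F depend on independent variables $b_j$ and on an independent standard normal vector N. If $F^{(j)}$ does not depend on $b_j$, then
$$\mathrm{Var}\,F\le\mathbb E|\nabla_NF|^2+\sum_j\mathbb E(F-F^{(j)})^2.$$

**(F5) Shearer's inequality [19].** Let P be a product measure. Let J be a random set of coordinates that contains each coordinate with probability at most p. Then every probability measure Q satisfies $\mathbb E_J\,\mathrm{KL}(Q_J\|P_J)\le p\,\mathrm{KL}(Q\|P)$.

**(F6) Gaussian filtering [20].** Let T be finite-valued and let $y_s=sT+B_s$, with B an independent Brownian motion. Let $m_s$ and $C_s$ be the conditional mean and covariance of T given $y_s$. Let $L_s$ be the density of the law of $y_s$ with respect to that of $B_s$, evaluated at $y_s$. Then, for a Brownian motion $\tilde B$,
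$$dm_s=C_s\,d\tilde B_s,\qquad d\ln L_s=\langle m_s,d\tilde B_s\rangle+\tfrac12|m_s|^2ds.$$

### A.II Proof of Lemma 2.3

Define
$$\theta(x)=\max\{u:\nu(\mathrm{rel}(x,\cdot)\ge u)\ge e^{-\kappa q}\},\qquad\mathcal E=\{(x,y):\mathrm{rel}(x,y)>\theta(x)\}.$$
Then $(\nu\otimes\nu)(\mathcal E)\le e^{-\kappa q}$. Given X, the number of distractors scoring at least θ(X) is binomial, and its mean divided by K tends to infinity. So outside $\mathcal E$ a miss occurs with conditional probability 1 − o(1). It follows that $\mathbb P((X,Y)\in\mathcal E)\to1$. By (F3),

$$(B\times B')\cap\mathcal E=\emptyset\quad\Longrightarrow\quad\min(\nu(B),\nu(B'))\to0.\tag{5}$$

**Normalization.** Translating or rescaling g does not change the rankings, provided β is adjusted accordingly. Take a smallest closed ball that contains g(X) with probability at least ½, and move its center to the origin. Let B₀ be its preimage.

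Subtract from β a median of β on B₀. Then the sets $B_\pm=\{y\in B_0:\pm\beta(y)\ge0\}$ both have measure at least ¼. If the radius were zero, we would have θ ≥ 0, and no pair with y ∈ B₋ would lie in $\mathcal E$. This is impossible for large q, so we may rescale the radius to one.

**Boundedness.** On B₀ we have θ ≥ −1, because of the candidates in B₊. Applying (5) to B₀ and {β ≤ −|g|−1} shows that β > −|g|−1 with high probability.

If {β ≥ |g|+1} had measure at least $e^{-\kappa q}$, then θ ≥ 1 on B₀. The set B₀ × B₋ would then avoid $\mathcal E$, contrary to (5). Hence |β| ≤ |g|+1 with high probability.

By (1), we can fix b ∈ (0,1) with Γ(b) < κ. Put F = {|g| ≥ 3/b, β ≥ −|g|−1}. Every y ∈ B₋ has rel(x,y) ≤ |g(x)|. So by (5), the part of F where θ(x) ≥ |g(x)| has measure o(1). Call the rest F′.

Suppose x, x′ ∈ F′, the cosine of g(x) and g(x′) exceeds b, and |g(x′)| ≥ |g(x)|. Then
$$\mathrm{rel}(x,x')\ge2|g(x')|-1\ge|g(x)|>\theta(x).$$
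By (F2) and symmetry, such pairs have measure at least ν(F′)²/(2M(q,b)). By the definition of θ, they have measure at most $\nu(F')e^{-\kappa q}$. Thus ν(F′) → 0.

So g and β are bounded by a constant outside an exceptional set of measure o(1).

**Proof of (a).** Set g and β to zero on the exceptional set, obtaining ĝ, β̂ and a score bounded in absolute value by a constant c₁. Let θ̂ be θ clipped to [−c₁,c₁]. Define
$$\bar g=\mathbb E\hat g,\qquad G=\hat g-\bar g,\qquad\Theta=\mathbb E\hat\theta-|\bar g|^2-\mathbb E\hat\beta.$$
The minimality of the ball gives $\mathbb P(|g-\bar g|\ge1)\ge\frac12$, and hence v ≥ ½ − o(1).

For any pair with marginals ν, the mean of the modified score is
$$\mathbb E\langle G(X),G(X')\rangle+|\bar g|^2+\mathbb E\hat\beta.$$
When neither list is exceptional, this score is at least θ̂(X) on $\mathcal E$ and at most θ̂(X) off $\mathcal E$. Taking expectations proves (a).

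**Proof of (b).** Fix δ ∈ (0,1). Partition the non-exceptional lists into $e^{o(q)}$ cells, on each of which ΠG, $|\Pi^\perp G|$ and $\hat\beta+\langle\bar g,G\rangle$ vary by at most δ. Assign to each list the direction of $\Pi^\perp G$, chosen arbitrarily if this vector is zero.

If x and x′ share a cell and their directions have inner product above a, then
$$\mathrm{rel}(x,x')\ge h(x):=|\Pi G(x)|^2+a|\Pi^\perp G(x)|^2+2\langle\bar g,G(x)\rangle+|\bar g|^2+\hat\beta(x)-c_2\delta,$$
where c₂ does not depend on δ or q. By (F2), the part of a cell on which θ < h has measure at most $M(q,a)e^{-\kappa q}$. Summing over the cells shows that θ ≥ h with high probability.

Taking x′ = x shows h ≤ c₁, so also θ̂ ≥ h with high probability. Take expectations and let δ → 0. ∎

### A.III Proof of Lemma 2.4

Put $\varphi_i(x)=\mathbb E[G\mid X_i=x]$. Call x *heavy at i* if $|\varphi_i(x)|>\eta$, and *light* otherwise. Let $h_i$ be the μ-measure of the heavy values. By (F1), $\sum_ih_i\le v/\eta^2$.

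Draw $U_i\sim\mu$. Independently, draw $\xi_i$ from μ conditioned on being light, or arbitrarily if $h_i=1$. Set $X_i=U_i$ if $U_i$ is heavy, and $X_i=\xi_i$ otherwise. Then X ~ ν, and
$$\mathbb E[H\mid\xi_i]=(1-h_i)\big(\varphi_i(\xi_i)-\mathbb E\varphi_i(\xi_i)\big)$$
has norm at most 2η.

Form X′ by resampling U entirely, keeping each $\xi_i$ with probability ρ, and resampling the others. Compare the law of $(X_i,X_i')$ with that of $(X_i,Y_i)$. On pairs of light values, the first is at most the second. On all other pairs, the first equals μ ⊗ μ, which is at most 1/(1−ρ) times the second.

The expected number of positions at which X or X′ is heavy is at most 2v/η². Splitting according to whether this number exceeds η⁻³ gives
$$\mathbb P((X,X')\notin\mathcal E)\le(1-\rho)^{-\eta^{-3}}\,\mathbb P((X,Y)\notin\mathcal E)+2v\eta.$$
This tends to zero if η → 0 slowly enough. Lemma 2.3(a) and (F1), applied to H, now give $\Theta\le\rho\,\mathbb E|H_1|^2+\rho^2v+o(1)$. ∎

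## B The Coupling

A natural coupling observes H₁ in Gaussian noise and draws two posterior samples. This has two defects. The correlation can jump as the noise decreases, and the higher-order part of H can cancel the gain in H₁. We therefore observe a weighted sum over a *pool* of independent copies of ξ. Growing the pool one copy at a time prevents upward jumps. Assembling ξ from pieces of different copies suppresses the higher-order part.

Throughout, a is fixed, and constants in O(·) may depend on it.

### B.I Blocks and Weights

Put $\ell=\sqrt{q/D}\,H_1=\sum_i\ell_i(\xi_i)$. Then $\mathbb E|\ell|^2=q$, $\max_i\|\ell_i\|_\infty=o(\sqrt q)$ and $\|\mathrm{Cov}\,\ell\|_{\rm op}=o(q)$.

Assign each coordinate independently and uniformly to one of $m=\lceil\sqrt q\rceil$ *blocks*. Let $\psi_j$ be the sum of the $\ell_i$ in block j. A set of at least two coordinates falls inside one block with probability at most 1/m. Also,
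$$\mathbb E|\psi_j|^4\le3(\mathbb E|\psi_j|^2)^2+\sum_{i\text{ in block }j}\mathbb E|\ell_i|^4 .$$
By Markov's inequality, we can therefore fix an assignment for which

$$\sum_j\mathbb E|\psi_j|^4=o(q^2),\qquad H=H_1+e+e',\qquad\|e'\|_2=o(1).\tag{6}$$

Here e is the sum of the Hoeffding terms that meet at least two blocks.

For a parameter s ∈ [2,3], define
$$r=\lfloor\varepsilon/a\rfloor,\qquad k_0=\lfloor ra^{1/6}\rfloor,\qquad w_i=\sqrt{sa}\,(i/r)^{\varepsilon},\qquad W_k=\sum_{i\le k}w_i,\qquad t_k=\sum_{i\le k}w_i^2.$$
Comparison with an integral gives $W_k\ge kw_k/(1+\varepsilon)$, and Cauchy–Schwarz gives $t_k\ge W_k^2/k$. For small a we have ε ≤ 1/10 and, for k₀ ≤ k ≤ r,

$$t_k\le3\varepsilon,\qquad\frac{t_k}{W_k}\ge\frac{w_k}{1+\varepsilon},\qquad\frac{w_k}{W_k}\le a^{4/5}\le\varepsilon\sqrt a,\qquad w_{k_0}^2\le3e^{-2}a\le\frac a2.\tag{7}$$

The pool $\mathcal P=(\xi^1,\dots,\xi^k)$ consists of k independent *rows* with law π. With N an independent standard normal vector, put
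$$S_k=\sum_{i\le k}w_i\,\ell(\xi^i),\qquad z=S_k+N,\qquad A_k=\|\mathbb E[S_k\mid z]\|_2.$$
Let $\mathcal P'$ be a conditionally independent copy of $\mathcal P$ given z, and let $S_k'$ be its weighted sum.

### B.II Concentration Results

**Lemma B.1.** Let b be finite-valued, and let $u=u(b)\in\mathbb R^q$. Suppose O is generated from u + N using independent randomness. Then $j=\ln\frac{p(O\mid b)}{p(O)}$ satisfies $\mathbb Ej^2\le c\,(1+\mathbb E|u|^4)$ for an absolute constant c.

*Proof.* Since $\mathbb Ee^{-j}\le1$, the negative part of j has an exponential tail.

Let φ be the standard normal density, and let ũ be an independent copy of u. With probability at least ½ we have $|\tilde u|^2\le2\mathbb E|u|^2$. Data processing for the χ²-divergence, followed by Jensen's inequality on that event, gives
$$\mathbb E[e^j\mid b]\le\int\frac{\varphi(x-u)^2}{\mathbb E_{\tilde u}\varphi(x-\tilde u)}\,dx\le2\max_{|\tilde u|^2\le2\mathbb E|u|^2}e^{|u-\tilde u|^2}\le2e^{2|u|^2+4\mathbb E|u|^2}.$$
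So j exceeds $2|u|^2+4\mathbb E|u|^2+\ln2+x$ with probability at most $e^{-x}$. The two tail bounds prove the claim. ∎

**Lemma B.2.** One can choose s = s(q) ∈ [2,3] so that, for all k ≤ r and in probability,
$$|S_k|^2=t_kq+o(q),\qquad\langle S_k,S_k'\rangle=A_k^2+o(q).$$

*Proof.* The vector $S_k$ is a sum of independent centered block contributions $u_b$. By (6),
$$\mathrm{Var}|S_k|^2\le\sum_b\mathbb E|u_b|^4+2\|\mathrm{Cov}\,S_k\|_F^2=o(q^2).$$
This proves the first claim, and also gives Var |z|² = o(q²).

Let p be the density of z, and let $p_{-b}$ be that of $z-u_b$. The quantity $\ln p_{-b}(z-u_b)$ does not depend on block b. It differs from ln p(z) by $\ln(p(z\mid b)/p(z))$, to which Lemma B.1 applies. Moreover $\nabla\ln p(z)=-\mathbb E[N\mid z]$. So (F4) gives
$$\mathrm{Var}\ln p(z)\le q+c\sum_b(1+\mathbb E|u_b|^4)=o(q^2),$$
uniformly in s.

Apply (F6) to $T=S_k/\sqrt s$, which does not depend on s. We may take $z=y_s/\sqrt s$, and then $\ln L_s=\ln p(z)+|z|^2/2+\text{const}$. Hence Var ln Lₛ = o(q²). The stochastic integral in the formula for ln Lₛ has variance O(q). Therefore $\int_I|m_u|^2du$ has variance o(q²), uniformly over intervals I ⊂ [2,3].

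Split [2,3] into intervals of length δ. Let δ → 0 so slowly that the average of $|m_u|^2$ over any one of them still has variance o(q²). Each function $u\mapsto\mathbb E|m_u|^2$ is increasing and O(q). So there is an interval I on which the total increase, summed over k ≤ r, is O(δq).

For u, u′ ∈ I, the martingale property gives $\mathbb E|m_u-m_{u'}|^2=O(\delta q)$. Hence $\mathbb E\big||m_u|^2-|m_{u'}|^2\big|=O(\sqrt\delta\,q)$. Comparing with the average over I, we obtain $|m_s|^2=\mathbb E|m_s|^2+o(q)$ in probability, for every s ∈ I.

The derivative of $\mathbb E|m_u|^2$ is $\mathbb E\|C_u\|_F^2$. We can thus choose s ∈ I with $\mathbb E\|C_s\|_F^2=O(q)$ for all k. For two independent posterior samples T and T′,
$$\mathbb E\big(\langle T,T'\rangle-|m_s|^2\big)^2=\mathbb E\big[2m_s^\top C_sm_s+\|C_s\|_F^2\big]=O(q^{3/2}),$$
because $\mathbb E|m_s|^4\le\mathbb E|T|^4=O(q^2)$. Since $A_k^2=s\,\mathbb E|m_s|^2$, the second claim follows. ∎

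### B.III Choice of the Pool and Proof of Proposition 2.5(b)

Fix s as in Lemma B.2. An added independent row can only obscure the earlier rows, so
$$\|\mathbb E[S_{k-1}\mid S_k+N]\|_2\le A_{k-1}.$$
The triangle inequality then gives
$$A_k\le A_{k-1}+w_k\sqrt q.\tag{8}$$

For k = r, Cauchy–Schwarz gives
$$t_rq=\mathbb E\langle\mathbb E[S_r\mid z],z\rangle\le A_r\sqrt{(1+t_r)q}.$$
By (7) and $w_r^2\ge2a$, this implies $A_r\ge\sqrt{aq}\,W_r$.

Let k be the first index in [k₀,r] with $A_k\ge\sqrt{aq}\,W_k$, and set $f=\sqrt{aq}\,W_k/A_k\le1$. By (7) and (8),
$$k=k_0\qquad\text{or}\qquad f\ge\frac1{1+\varepsilon}.\tag{9}$$

We now assemble ξ, making independent choices for the different blocks. A block is copied from row i of $\mathcal P$ with probability $p_i=fw_i/W_k$, and is drawn afresh with probability 1 − f. Assemble ξ′ from $\mathcal P'$ in the same way, independently. Then ξ and ξ′ have law π and are conditionally i.i.d. given z. Put $p_*=p_k=\max_ip_i$, so that $p_*\le a^{4/5}$.

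Since $\mathbb E[\ell(\xi)\mid\mathcal P]=fS_k/W_k$, we have $\|\mathbb E[H_1\mid z]\|_2=\sqrt{aD}$.

Write $e=\sum_{|J|\ge2}e_J$ for the Hoeffding decomposition over blocks. The values of $e_J$ at different choices of rows are orthogonal, and a fresh block in J makes its conditional mean zero. Since $\sum_ip_i^2\le p_*$,
$$\|\mathbb E[e\mid z]\|_2^2\le\|\mathbb E[e\mid\mathcal P]\|_2^2=\sum_{|J|\ge2}\Big(\sum_ip_i^2\Big)^{|J|}\|e_J\|_2^2\le p_*^2\,v.$$
Together with (6), this proves part (b). ∎

### B.IV Proof of Proposition 2.5(a)

Write $S=S_k$, $S'=S_k'$ and $t=t_k$.

**Step 1: the density of the two pools.** With respect to the product of its marginals, $(\mathcal P,\mathcal P')$ has density
$$\Lambda=\int\frac{\varphi(z-S)\,\varphi(z-S')}{p(z)}\,dz.$$
Let Λ₀ be the same integral with p replaced by the density p₀ of $\mathcal N(0,(1+t)I)$.

Given the two pools, p(z)/p₀(z) has mean Λ₀/Λ. By Jensen's inequality, $\mathbb E[\Lambda/\Lambda_0]\le\mathbb E[p_0(z)/p(z)]=1$. So Λ ≤ qΛ₀ with high probability. A Gaussian integration gives
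$$\ln\Lambda_0=\frac q2\ln\Big(1+\frac{t^2}{1+2t}\Big)+\frac{1+t}{1+2t}\langle S,S'\rangle-\frac{t\,(|S|^2+|S'|^2)}{2(1+2t)}.$$
By Lemma B.2, with high probability
$$\ln\Lambda\le B+o(q),\qquad B:=A_k^2-\frac{t^2q}{2(1+2t)}.\tag{10}$$

**Step 2: the random assembly has little effect on ι.** Let $\bar\iota=\mathbb E[\iota\mid\mathcal P,\mathcal P']$. Let b be block j of ξ, and let $\xi_{-j}$ be the remaining blocks. The log-density of $(\xi_{-j},\xi')$ does not depend on how block j is assembled. It differs from ι by $\ln(p(O\mid b)/p(O))$, where $O=(\xi_{-j},\xi')$.

The block b enters z with a weight in $[0,w_k]$, and this weight is independent of b. So O can be generated from $w_k\psi_j(b)+N$ by rescaling, adding noise, and sampling the remaining variables. Lemma B.1 therefore applies, and the same holds for the blocks of ξ′. Using (F4) conditionally on the pools, we get
$$\mathbb E(\iota-\bar\iota)^2\le2c\sum_j\big(1+w_k^4\,\mathbb E|\psi_j|^4\big)=o(q^2).\tag{11}$$

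**Step 3: assembly contracts the log-density by $p_*^2$.** Fix δ > 0, and consider the event
$$F=\{\bar\iota>p_*^2B+\delta q,\ \ \ln\Lambda\le B+\delta q/2\},$$
which depends only on the pools. Suppose that $\mathbb P(F)$ is bounded below along a subsequence, and let $Q=\mathbb P(\cdot\mid F)$. For two variables, let $\mathcal K(\cdot,\cdot)$ be the relative entropy of their joint law under Q with respect to the product of their original marginals.

Under Q, each of $\mathcal P$, $\mathcal P'$ and ξ has relative entropy O(1) with respect to its original law. Also
$$\mathcal K(\mathcal P,\mathcal P')\le B+\delta q/2+O(1).$$
The assembly choices remain independent of the pools, and they select each pool block with probability at most $p_*$.

Apply (F5) to the conditional law of $\mathcal P$ given $\mathcal P'$, and then to that of $\mathcal P'$ given ξ. With the chain rule and convexity of relative entropy, this gives
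$$\mathcal K(\xi,\mathcal P')\le p_*\,\mathcal K(\mathcal P,\mathcal P')+O(1),\qquad\mathcal K(\xi,\xi')\le p_*\,\mathcal K(\xi,\mathcal P')+O(1).$$
Since $e^\iota$ is a probability density, Gibbs' inequality gives
$$\mathbb E_Q\,\iota\le\mathcal K(\xi,\xi')\le p_*^2B+\delta q/2+O(1).$$
But $\mathbb E_Q\,\iota=\mathbb E_Q\,\bar\iota>p_*^2B+\delta q$, a contradiction for large q. Hence $\mathbb P(F)\to0$. By (10) and (11), $\iota\le p_*^2B+o(q)$ with high probability.

**Step 4: the constant.** By the definition of f and by (7),
$$\frac{p_*^2B}{q}\le a\,w_k^2-\frac{f^2w_k^4}{2(1+\varepsilon)^2(1+6\varepsilon)}.$$
If k = k₀, the right side is at most a²/2, by (7). Otherwise (9) applies, and maximizing over $w_k^2$ bounds the right side by
$$(1+\varepsilon)^4(1+6\varepsilon)\frac{a^2}2\le(1+14\varepsilon)\frac{a^2}2.$$
In both cases, ι ≤ (1+15ε)a²q/2 with high probability. ∎
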